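# PRIVATE-RESPONSE CERTIFICATION: COMPUTATIONAL LIMITS AND NEAR-MINIMAX DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A record of price responses determines the worst-case regret of every feasible decision. We ask how closely an efficient certificate can approach that value. For scalar parties with condition number $\kappa$ and arbitrary linear coupling, the optimal factor is exactly $\pi\kappa/2$, assuming $\mathrm P\ne\mathrm{NP}$. For parties of dimension $d$, it lies between $\kappa\Gamma_d$ and $\kappa(\Gamma_d+1)$, where $\Gamma_d\sim d/(2\ln d)$ is a Gaussian width constant. A semidefinite certificate built from the whole record attains the upper bound. The lower bound allows further adaptive queries and any choice of decision. Deciding is much easier than certifying: a polynomial-time rule comes within a factor $\min\{d+1,4\kappa\}+\varepsilon$ of the minimax regret without estimating it. Part of the gap between accuracy and certification is therefore computational, and additional prices do not remove it.

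## 1 INTRODUCTION

An operator has collected supply responses from many producers and must decide whether to stop. The responses may already imply that its schedule is nearly optimal for every cost profile that could have produced them. Can the operator establish this?

Anonymous (2026) formalize the question for private-response coordination. They define $C(T,z)$, the largest regret of a feasible decision $z$ among objectives consistent with a transcript $T$. Every valid certificate is at least $C(T,z)$, and the excess is its looseness. Their position certificate removes much of the looseness of earlier bounds in experiments. It is a relaxation based on one response at a time, and they leave open how much a certificate using the whole transcript could gain. We answer that question for smooth strongly convex objectives under linear coupling.

1. **Computational limits.** Unless $\mathrm P=\mathrm{NP}$, no efficient protocol certifies within a factor below $\kappa\Gamma_d$ of the information limit (Theorem 4.1). The hard instances use one public response rule at all prices, so further queries cannot help.

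2. **A matching certificate.** We describe exactly the gradients consistent with a record of inexact responses. A semidefinite program over these sets attains the factor $\pi\kappa/2$ for scalar parties and $\kappa(\Gamma_d+1)$ in general, up to any $\varepsilon>0$ (Theorem 5.2).

3. **Decisions without certificates.** An efficient rule has worst-case regret within $\min\{d+1,4\kappa\}+\varepsilon$ of the best possible (Theorem 6.1). The loss for deciding is bounded by the smaller of the two parameters, whereas the loss for certifying grows essentially with their product.

## 2 Related Work

**Certificates and consistency.** Accuracy certificates turn first-order records into error bounds (Nemirovski et al., 2010), including under inexact oracles (Gladin et al., 2025). Their guarantees concern convergence along a chosen trajectory. Ours compare with $C(T,z)$ on an arbitrary record. Our consistency test builds on smooth convex interpolation (Taylor et al., 2017) and its convex-envelope form (Azagra et al., 2018). Eising & Cortés (2023) bound functions consistent with noisy values in a parametric family. Mohajerin Esfahani et al. (2018) prove NP-hardness for a robust inverse-optimization loss.

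**Minimax regret.** Minimax-regret linear programming with interval costs is NP-hard (Averbakh & Lebedev, 2005). For linear costs, optimizing at a center of symmetry gives a 2-approximate decision (Kasperski & Zieliński, 2006; Conde, 2012). Section 6 uses their reflection idea. Here the objectives are nonlinear, and the set of possible gradients is asymmetric and changes with the decision.

**Quadratic maximization.** Nesterov (1998) approximates positive semidefinite forms over the cube within $\pi/2$. Briët et al. (2017) prove that this is optimal, using the smooth Label Cover method of Guruswami et al. (2016). We use their subspace encoding and decoding argument. The new steps multiply the gap by the full factor $\kappa$, allow arbitrary local bodies, and realize the instance through responses at every price. Related Gaussian constants govern kernel clustering (Khot & Naor, 2013). The order $d/\ln d$ also governs oracle approximation of one body's squared diameter (Brieden et al., 2001).

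## 3 Transcripts and Certificate Quality

Party $m$ chooses $x_m\in\mathbb R^{d_m}$, with $d_m\le d$. Its private objective $f_m$ is 1-strongly convex with $\kappa$-Lipschitz gradient. The joint problem is

$$
F^\star=\min_{Ax=b}F(x),\qquad F(x)=\sum_m f_m(x_m),\qquad Ax=\sum_m A_mx_m .
$$

We assume feasibility and $\ker A\neq\{0\}$. At price $\lambda$, party $m$ returns a point minimizing $f_m+\langle A_m^\top\lambda,\cdot\rangle$ up to a public error cap $\delta_m$. No objective values are observed.

A transcript $T$ lists at least one round of prices and complete responses. A *world* is a tuple of objectives, and $\mathcal W(T)$ is the set of worlds consistent with $T$. For feasible $z$, define

$$
\mathrm{Reg}_F(z)=F(z)-F^\star,\qquad C(T,z)=\sup_{F\in\mathcal W(T)}\mathrm{Reg}_F(z),\qquad R(T)=\min_{Az=b}C(T,z).
$$

The function $C(T,\cdot)$ is finite, convex, and coercive, so the minimum is attained. Let $\Pi$ be the orthogonal projector onto $\ker A$. Smoothness and strong convexity on the feasible set give

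$$
\frac{\|\Pi\nabla F(z)\|^2}{2\kappa}\le \mathrm{Reg}_F(z)\le\frac{\|\Pi\nabla F(z)\|^2}{2}. \tag{1}
$$

**Computation.** The parameters $d$, rational $\kappa>1$, and $\varepsilon>0$ are fixed. The numbers of parties, constraints, and rounds may grow, and all data are rational. Inputs are *regular*: they include a number $\eta>0$, written in binary, such that some world remains consistent when every cap is lowered by $\eta$. Raising the caps of a consistent transcript by any $\eta>0$ makes it regular. The hard instances are also regular.

**Sound protocols.** A protocol starts from $T$, may issue further prices, and outputs a feasible $z$ and a number $H$. It is *sound* if $\mathrm{Reg}_F(z)\le H$ in every world consistent with all responses it has seen.

**The width constant.** With $G$ a standard Gaussian vector in $\mathbb R^d$, set

$$
\Gamma_d=\sup_Y\left(\frac{\operatorname{tr}\big(\operatorname{Cov}(Y)^{1/2}\big)}{\mathbb E\max_{y\in\operatorname{supp}Y}\langle y,G\rangle}\right)^{2}. \tag{2}
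$$

The supremum is over nonzero, centered, finitely supported random vectors $Y\in\mathbb R^d$. It is nondecreasing in $d$. Write $\Gamma_1^+=\Gamma_1$ and $\Gamma_d^+=\Gamma_d+1$ for $d\ge2$. The support function of a set $K$ is $h_K$.

## 4 Computational Limits

### 4.1 A certification floor for every efficient protocol

**Theorem 4.1 (All-price hardness).** *Fix $\alpha<\kappa\Gamma_d$. Unless $\mathrm P=\mathrm{NP}$, no sound deterministic polynomial-time protocol, given a regular transcript $T$ and a feasible $z_0$, always outputs*

$$
H\le\alpha\, C(T,z_0).
$$

*In particular, none always outputs $H\le\alpha R(T)$. Unless $\mathrm{NP}=\mathrm{coNP}$, the same holds for nondeterministic polynomial-time protocols that are sound on every branch and meet the bound on at least one.*

The protocol may replace $z_0$ by any decision. The last statement excludes short checkable proofs, however they are found.

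The construction has two kinds of parties. Some conceal a linear tilt within their error caps, extending the two-world construction of Anonymous (2026, Theorem 4.1). The others have curvature $\kappa$ for small displacements and curvature 1 for large ones. The coupling encodes a constraint satisfaction problem.

A satisfying assignment provides a sparse feasible displacement, which meets curvature 1 and can align fully with a hidden tilt. Without such an assignment, almost all profitable displacement is spread over small coordinates. It then meets curvature $\kappa$, and a central limit effect costs a further factor $\Gamma_d$. Appendix A gives the proof.

### 4.2 Dependence on local dimension

Let $\mathsf m_k$ be the expected maximum of $k$ independent standard Gaussians.

**Proposition 4.2 (Size of the constant).** *We have $\Gamma_1=\pi/2$,*

$$
\frac{d^2}{(d+1)\,\mathsf m_{d+1}^2}\le\Gamma_d\le2\pi d,\qquad\text{and}\qquad \Gamma_d=(1+o(1))\frac{d}{2\ln d}.
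$$

The lower bound comes from the regular simplex. Appendix B proves the proposition.

## 5 Attaining the Limit from Responses

### 5.1 The exact set of compatible gradients

Let $\mathcal G_m(z)$ be the set of gradients $\nabla f_m(z_m)$ over consistent objectives. Consistency is a separate condition for each party, so the possible values of $\nabla F(z)$ form the product $\mathcal G(z)=\prod_m\mathcal G_m(z)$.

Fix one party and suppress its index. It returned $y^q$ at local price $\pi^q=A_m^\top\lambda^q$. Let $\mathcal P$ be the set consisting of $z$ and the points $y^q$.

**Proposition 5.1 (Multi-query consistency).** *A vector $g$ is a compatible gradient at $z$ if and only if there are affine functions $\ell_p$, for $p\in\mathcal P$, and $s_q$, for each round, such that $g=z+\nabla\ell_z$ and, for all $x,p,p',q$,*

$$
\max\{\ell_{p'}(x),s_q(x)\}\le \ell_p(x)+\tfrac{\kappa-1}{2}\|x-p\|^2, \tag{3}
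$$

$$
s_q(x)+\tfrac12\|x\|^2+\langle\pi^q,x\rangle\ge \ell_{y^q}(y^q)+\tfrac12\|y^q\|^2+\langle\pi^q,y^q\rangle-\delta. \tag{4}
$$

*Proof.* Given a consistent $f$, put $e=f-\frac12\|\cdot\|^2$. Let $\ell_p$ be the tangent of $e$ at $p$, and let $s_q$ be its tangent at the exact response to $\pi^q$. Convexity and $(\kappa-1)$-smoothness give (3). The left side of (4) is minimized at that exact response, where it equals $\min(f+\langle\pi^q,\cdot\rangle)$. This gives (4).

Conversely, let $e$ be the closed convex envelope of the minimum over $p$ of the right sides of (3). Its conjugate is a maximum of quadratics with Hessian $I/(\kappa-1)$. Hence $e$ is convex with $(\kappa-1)$-Lipschitz gradient. By (3), $e\ge s_q$ and

$$
\ell_p\le e\le\ell_p+\tfrac{\kappa-1}{2}\|\cdot-p\|^2 .
$$

Thus $\ell_p$ is tangent to $e$ at $p$. The function $f=e+\frac12\|\cdot\|^2$ has gradient $g$ at $z$, and (4) shows that it is consistent. □

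Each inequality has the form $\ell(x)+\frac c2\|x-p\|^2\ge0$ for all $x$, with $\ell$ affine. This is equivalent to the convex constraint $\|\nabla\ell\|^2\le2c\,\ell(p)$. For fixed $d$ and any fixed $\xi>0$, we can therefore compute polytopes $P_m$, with boundedly many vertices, and points $o_m\in P_m$ such that

$$
P_m\subseteq\mathcal G_m(z)\subseteq o_m+(1+\xi)(P_m-o_m). \tag{5}
$$

Appendix C gives the numerical details.

### 5.2 The moment certificate

Choose a distribution $\nu_m$ on the vertices of each $P_m$, and let $\mu$ be the concatenation of their means. Solve the semidefinite program

$$
S=\max_{\nu,X}\Big\{\operatorname{tr}(\Pi X):\ X\succeq\mu\mu^\top,\ \ X_{mm}=\mathbb E_{\nu_m}[g_mg_m^\top]\ \text{ for all }m\Big\}, \tag{6}
$$

and report $H(T,z)=(1+2\xi)^2S/2$.

**Theorem 5.2 (Moment certificate).** *For sufficiently small $\xi$, this deterministic polynomial-time certificate satisfies, for every feasible $z$,*

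$$
C(T,z)\le H(T,z)\le(\kappa\Gamma_d^++\varepsilon)\,C(T,z).
$$

**Why the certificate is valid.** Put $P=\prod_mP_m$. Point masses are feasible in (6), so $S\ge\max_{p\in P}\|\Pi p\|^2$. By (5), every $g\in\mathcal G(z)$ equals $(1+\xi)p-\xi o$ with $p,o\in P$. Hence $\|\Pi g\|\le(1+2\xi)\sqrt S$, and (1) gives $C\le H$.

**Why it is tight.** We construct a random $g\in P$ with

$$
\mathbb E\|\Pi g\|^2\ge S/\Gamma_d^+. \tag{7}
$$

Every point of $P$ is the gradient of a consistent world. Then (1) gives $S\le2\kappa\Gamma_d^+C(T,z)$, which proves the theorem.

For $d=1$, write $P_m=[c_m-r_m,c_m+r_m]$. Program (6) is the standard unit-diagonal relaxation of maximizing $\|\Pi(\sigma_0c+(r_m\sigma_m)_m)\|^2$ over signs. For a positive semidefinite form, random-hyperplane rounding retains at least $2/\pi$ of the relaxation value in expectation (Nesterov, 1998). Multiplying all signs by $\sigma_0$ gives (7).

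For general $d$, put $\Sigma=X-\mu\mu^\top$ and $v=\operatorname{tr}(\Pi\Sigma)$, so that $S=\|\Pi\mu\|^2+v$. Draw $Z\sim N(0,\Sigma)$, set $W=\Pi Z$, and let $g_m$ maximize $\langle W_m,\cdot\rangle$ over $P_m$.

Write $W_m=\Omega^{1/2}G$, where $\Omega=\operatorname{Cov}(W_m)$ and $G$ is standard Gaussian. Let $\Xi=\Omega^{1/2}\Sigma_{mm}\Omega^{1/2}$. This is the covariance of $\Omega^{1/2}Z_m$, and also of $\Omega^{1/2}(p-\mu_m)$ for $p\sim\nu_m$. Apply (2) to the latter vector, and then Cauchy–Schwarz in an eigenbasis of $\Xi$:

$$
\sqrt{\Gamma_d}\;\mathbb E\langle W_m,g_m\rangle\ge\operatorname{tr}\Xi^{1/2}\ge\mathbb E\langle G,\Omega^{1/2}Z_m\rangle=\mathbb E\langle W_m,Z_m\rangle .
$$

Sum over $m$ and use $\mathbb E\langle W,Z\rangle=\mathbb E\|W\|^2=v$ to obtain

$$
v\le\sqrt{\Gamma_d}\;\mathbb E\langle W,\Pi g\rangle\le\sqrt{\Gamma_d\,v\;\mathbb E\|\Pi g\|^2}.
$$

Thus $\mathbb E\|\Pi g\|^2\ge v/\Gamma_d$. The point $\mu$ also lies in $P$, and

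$$
\max\{\|\Pi\mu\|^2,\ v/\Gamma_d\}\ge S/(\Gamma_d+1).
$$

Taking the better of $\mu$ and $g$ proves (7). □

**Comparison with the position certificate.** The position bound has no finite factor of this kind, since it is at least $\sum_m\delta_m$. A party whose allocation is fixed by the coupling can have an arbitrarily large cap without affecting $C(T,z)$.

## 6 Choosing the Decision

The coordinator can also choose $z$. The benchmark is then $R(T)$.

**Theorem 6.1 (Decisions with and without certificates).** *The following are possible without further queries.*

*(a) A deterministic polynomial-time algorithm finds a feasible $\bar z$ with*

$$
C(T,\bar z)\le\big(\min\{d+1,4\kappa\}+\varepsilon\big)R(T).
$$

*(b) An always-correct randomized algorithm finds, in expected polynomial time, a feasible $z$ with*

$$
C(T,z)\le H(T,z)\le(\kappa\Gamma_d^++\varepsilon)R(T).
$$

*Proof.* Let $z^\star$ attain $R=R(T)$. We use the averaging principle behind accuracy certificates (Appendix C). Suppose a rule supplies a vector $c_t\in\mathcal G(z_t)$ at each requested feasible point $z_t$. Polynomially many requests then produce convex weights $\alpha_t$ with

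$$
\sum_t\alpha_t\langle c_t,z_t-z^\star\rangle\le\xi R. \tag{8}
$$

**The dimension bound.** At $z_t$, let $c_t$ concatenate the centroids of the $P_m$. A convex body of dimension at most $d$ with centroid $c$ satisfies $-(P_m-c)\subseteq d(P_m-c)$, by the Minkowski–Radon inequality. Put $d'=(1+\xi)d+\xi$. By (5), for every $g\in\mathcal G(z_t)$,

$$
g'=c_t-(g-c_t)/d'\in\mathcal G(z_t).
$$

Let $F$ be any consistent world, let $g=\nabla F(z_t)$, and let $F'$ be a consistent world with gradient $g'$. Convexity gives

$$
\mathrm{Reg}_F(z_t)\le R+\langle g,z_t-z^\star\rangle,\qquad \langle g',z_t-z^\star\rangle\ge F'(z_t)-F'(z^\star)\ge-R.
$$

Since $g=(d'+1)c_t-d'g'$, it follows that

$$
C(T,z_t)\le(d'+1)\big(R+\langle c_t,z_t-z^\star\rangle\big).
$$

Set $\bar z=\sum_t\alpha_tz_t$. Convexity of $C(T,\cdot)$ and (8) yield $C(T,\bar z)\le(d'+1)(1+\xi)R$.

**The curvature bound.** Strong convexity of a world with gradient $c_t$ gives

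$$
\langle c_t,z_t-z^\star\rangle\ge-R+\tfrac12\|z_t-z^\star\|^2.
$$

Hence the same $\bar z$ satisfies $\|\bar z-z^\star\|^2\le2(1+\xi)R$. Every consistent world has its optimum within $\sqrt{2R}$ of $z^\star$. Smoothness on the feasible set now gives $C(T,\bar z)\le4\kappa(1+\xi)R$. This proves (a).

**The certified bound.** At $z_t$, compute the value $S_t$ of (6). Repeat the rounding in (7) until it returns $c_t$ with $\|\Pi c_t\|^2\ge(1-\xi)S_t/\Gamma_d^+$. Since $\|\Pi g\|^2\le S_t$ on $P$, each trial succeeds with probability at least $\xi/\Gamma_d^+$. In a world with gradient $c_t$, convexity and (1) give

$$
R\ge\mathrm{Reg}(z^\star)\ge\frac{(1-\xi)S_t}{2\kappa\Gamma_d^+}-\langle c_t,z_t-z^\star\rangle .
$$

Average using (8), and output the iterate with the smallest $S_t$. This proves (b). □

## 7 Discussion and Conclusion

Response ambiguity and a poorly chosen bound are not the only reasons a good decision can remain uncertified. With scalar parties, a coordinator can always act within a factor $2+\varepsilon$ of the minimax regret. The best factor it can efficiently certify in the worst case is $\pi\kappa/2$, even with further queries.

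For $d\ge2$, the two bounds on the certification factor differ by $\kappa$, a relative gap that vanishes as $d$ grows. We do not know whether the regular simplex attains (2), or whether the factor in Theorem 6.1(a) is optimal. The algorithms are polynomial for fixed local dimension and assume unconstrained local decisions. Some such restriction is necessary for certification: with public local boxes, every constant factor is hard to achieve (Appendix A.5).

## APPENDIX GUIDE

Appendix A proves Theorem 4.1, and Appendix B proves Proposition 4.2. Appendix C justifies the computations in (5), (6), and (8).

## A ALL-PRICE HARDNESS

Write $\Gamma=\Gamma_d$. Choose a rational $\varepsilon\in(0,1/10]$ such that

$$
\alpha\Big(\frac1{2\kappa\Gamma}+10\varepsilon\Big)<\frac12-2\varepsilon. \tag{9}
$$

All parameters below depend only on $d$, $\kappa$, and $\varepsilon$.

### A.1 A polytope of hidden tilts

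Take $Y$ nearly attaining (2), and work in its linear span. Let $\Sigma=\operatorname{Cov}(Y)$, $K=\operatorname{conv}\operatorname{supp}Y$, and $U=\Sigma^{-1/2}Y/\operatorname{tr}\Sigma^{1/2}$. Then $0\in\operatorname{int}K$ and $\mathbb E\langle Y,U\rangle=1$. A centered Gaussian $Z$ with the covariance of $U$ satisfies $\mathbb E h_K(Z)<\Gamma^{-1/2}+\varepsilon$.

This strict inequality survives small perturbations. Approximate the probabilities and points by rationals, repeat points to make the distribution uniform, enlarge $K$ slightly, and recenter and rescale $U$. We obtain the following rational data:

- a polytope $K=\{\sigma:\langle n_l,\sigma\rangle\le b_l\text{ for all }l\}$, with distinct unit normals $n_l$ and $b_l>0$;
- points $\sigma_1,\dots,\sigma_J\in K$ and vectors $u_1,\dots,u_J$.

With $U$ now uniform on the $u_j$, they satisfy

$$
\sum_ju_j=0,\qquad\frac1J\sum_j\langle\sigma_j,u_j\rangle=1,\qquad\mathbb Eh_K(Z)\le\Gamma^{-1/2}+\varepsilon. \tag{10}
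$$

For independent copies $U_i$ of $U$, put $N(a)=\mathbb Eh_K(\sum_ia_iU_i)$. There is a constant $B_0\ge1$ with $N(a)\le B_0\|a\|$. There is also a rational $\tau\in(0,\varepsilon/\kappa]$, independent of the length of $a$, such that

$$
\|a\|_\infty\le\tau\quad\Longrightarrow\quad N(a)\le(\Gamma^{-1/2}+2\varepsilon)\|a\|+\varepsilon. \tag{11}
$$

This is immediate when $\|a\|\le\varepsilon/B_0$. Otherwise $\|a\|_\infty/\|a\|\le\tau B_0/\varepsilon$. Along any sequence for which this ratio tends to zero, Lindeberg's theorem gives $\sum_ia_iU_i/\|a\|\Rightarrow Z$. The expectations of $h_K$ converge because $h_K$ is Lipschitz and the second moments are bounded. Thus (11) holds for small $\tau$.

**Lemma A.1 (One response rule for all tilts).** *There are a cap $\delta$, an explicit response rule, and a finite list of prices with the following properties.*

1. *For every $\sigma\in K$, the rule has error at most $\delta-\frac12$ for $f_\sigma(x)=\frac12\|x\|^2-\langle\sigma,x\rangle$ at every price.*
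2. *Every objective consistent with the responses at the listed prices has $-\nabla f(0)\in(1+\varepsilon)K$.*

*Proof.* Let $b_{\min}=\min_lb_l$ and $\nu=\varepsilon b_{\min}/2$. Put $s_l=-(D-b_l-\nu)n_l$, where $D$ is a large rational. For $\sigma\in K$,

$$
\|\sigma-s_l\|^2\le\|\sigma\|^2+(D-\nu)^2\le D^2-1,\qquad\|\sigma\|^2\le D^2-1 .
$$

Set $\delta=D^2/2$. The listed prices are $\pi_l=s_l+\Lambda n_l$, with $\Lambda>D$ chosen below. The response at $\pi_l$ is $s_l-\pi_l=-\Lambda n_l$. At any other price $\pi$, it is $-\pi$. The exact response of $f_\sigma$ is $\sigma-\pi$, so the errors are $\|\sigma-s_l\|^2/2$ and $\|\sigma\|^2/2$. This proves the first property.

Let $f$ be consistent, and put $\sigma^0=-\nabla f(0)$. By strong convexity, its exact response at $\pi_l$ is $\hat x=-\Lambda n_l+\Delta$ with $\|\Delta\|\le D$. The convex function $e=f-\frac12\|\cdot\|^2$ satisfies $-\nabla e(\hat x)=s_l+\Delta$. Monotonicity of $\nabla e$ gives $\langle\sigma^0-s_l-\Delta,\hat x\rangle\ge0$. Therefore

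$$
\langle n_l,\sigma^0\rangle\le b_l+\nu+\frac D\Lambda\big(\|\sigma^0\|+2D\big).
$$

Let $\chi=\max_l\langle n_l,\sigma^0\rangle/b_l$. Then $\sigma^0\in\chi K$, so $\|\sigma^0\|\le\chi D$ and

$$
\chi\le1+\frac\varepsilon2+\frac{D^2(\chi+2)}{\Lambda b_{\min}}.
$$

For large $\Lambda$, this forces $\chi\le1+\varepsilon$. □

Scaling prices and responses by $w>0$, and the cap by $w^2$, gives the same lemma for $wK$.

### A.2 The coupling

A Label Cover instance consists of a regular graph $(V,E)$ and maps $p_{e,v}:[n]\to[k]$ for each endpoint $v$ of each edge $e$. A labeling $i:V\to[n]$ satisfies $e=\{v,v'\}$ if $p_{e,v}(i(v))=p_{e,v'}(i(v'))$.

**Smooth Label Cover** (Guruswami et al., 2016; see also Briët et al., 2017). *For all $\zeta,\gamma>0$, there are $t=t(\zeta)$ and $n,k$ depending on $\zeta,\gamma$ for which it is NP-hard to distinguish satisfiable instances (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). The instances have three further properties.*

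- *Every fiber of every $p_{e,v}$ has size at most $t$.*
- *For each $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $p_{e,v}(i)=p_{e,v}(i')$.*
- *Any set of $\varphi|V|$ vertices spans at least $\varphi^2|E|/2$ edges.*

Set $B=2B_0+1$ and $\varphi=\varepsilon/B^2$. Then choose, in this order,

$$
\zeta=\frac{\varphi^2}{4}\Big(\frac{\tau}{4B}\Big)^4,\qquad t=t(\zeta),\qquad\gamma=\frac{\varphi^2}{4}\Big(\frac{\tau}{8Bt}\Big)^4 .
$$

Replace both label sets by $r=\lceil1/\varepsilon\rceil$ disjoint copies, with each map acting within each copy. The three properties and the NO case are preserved. A YES instance now has satisfying labelings $i_1,\dots,i_r$ that differ from one another at every vertex. We continue to write $n,k$ for the enlarged sizes.

Impose the following linear equations on $a=(a_v)_{v\in V}$, where $a_v\in\mathbb R^n$:

$$
\sum_{i:\,p_{e,v}(i)=j}a_{vi}=\sum_{i:\,p_{e,v'}(i)=j}a_{v'i}\qquad(e=\{v,v'\}\in E,\ j\in[k]). \tag{12}
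$$

The indicator vector of a satisfying labeling solves (12). Call $v$ *heavy* if $\|a_v\|_\infty>\tau$ and $\|a_v\|\le2B$.

**Lemma A.2 (Decoding).** *In a NO instance, every solution of (12) has fewer than $\varphi|V|$ heavy vertices.*

*Proof.* Suppose otherwise. For heavy $v$, define

$$
L_v=\{i:|a_{vi}|\ge\tau/(4t)\},\qquad L'_v=\{i:|a_{vi}|\ge\tau/2\}.
$$

Their sizes are at most $(8Bt/\tau)^2$ and $(4B/\tau)^2$. At least a $\varphi^2/2$ fraction of the edges join heavy vertices. At most a $\gamma(8Bt/\tau)^4=\varphi^2/4$ fraction have a heavy endpoint $v$ at which $p_{e,v}$ is not injective on $L_v$.

Consider one of the remaining edges $\{v,v'\}$ between heavy vertices, and choose $i$ with $|a_{vi}|>\tau$. The other members of its fiber lie outside $L_v$, so the fiber sum exceeds $3\tau/4$ in absolute value. The matching fiber at $v'$ has the same sum and at most one member of $L_{v'}$. Its other members contribute at most $\tau/4$. Hence it contains a member of $L'_{v'}$.

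Label each heavy $v$ independently and uniformly from $L'_v$. The expected fraction of satisfied edges is at least $(\varphi^2/4)(\tau/(4B))^4=\zeta$, a contradiction. □

### A.3 Parties and the initial transcript

**Coefficient parties.** Each $a_{vi}$ belongs to a scalar party. Let $\psi$ be the even function with $\psi(0)=0$ and

$$
\psi'(x)=\kappa x\quad(0\le x\le\tau),\qquad\psi'(x)=\kappa\tau+x-\tau\quad(x\ge\tau).
$$

It is an admissible objective, and

$$
\psi(x)\ge x^2/2,\qquad\psi(x)\ge\kappa x^2/2\ \text{ for }|x|\le\tau,\qquad\psi(1)\le\tfrac12+\varepsilon. \tag{13}
$$

These parties give the exact responses of $\psi$. They declare the cap $\theta^2/2$, where $\theta>0$ is rational and $\kappa\theta\sqrt n\le\varepsilon$.

**Tilt parties.** Choose a rational $\beta>0$ with $\varepsilon':=\beta^2J^n\,\mathbb E\|U\|^2\le\varepsilon$, and set $w=1/(\beta J^n)$. For each $v\in V$ and $\omega\in[J]^n$, add a party with allocation $x_{v\omega}$ that follows the rule of Lemma A.1 for $wK$. The coupling consists of (12) and

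$$
x_{v\omega}-\beta\sum_ia_{vi}u_{\omega_i}=0. \tag{14}
$$

The instance has polynomial size, and $z_0=0$ is feasible.

**Initial prices.** All multipliers on (12) are zero. The multiplier $\lambda_{v\omega}$ on (14) is the local price of party $(v,\omega)$. For each facet $l$, one round uses $\lambda_{v\omega}=w\pi_l$ for all $v,\omega$.

Two further rounds use $\lambda_{v\omega}=c\sum_iu_{\omega_i}$. Since $\mathbb EU=0$, every coefficient party then faces the price $-c\beta J^n\mathbb E\|U\|^2$. Choose the two values of $c$ that make this price $\mp\kappa\tau$, giving responses $\pm\tau$.

These rounds form $T$. It is regular, because $\psi$ and the zero tilt satisfy all caps with a positive constant margin.

### A.4 Proof of Theorem 4.1

**NO instances.** Take any world in $\mathcal W(T)$, and let $f$ be a coefficient party's objective. Its exact response at price $-\kappa\tau$ lies within $\theta$ of $\tau$, so $f'(\tau)\ge\kappa\tau-\kappa\theta$. Smoothness on $[0,\tau]$ and strong convexity beyond $\tau$ give $f'(x)\ge\psi'(x)-\kappa\theta$ for all $x\ge0$. The negative side is symmetric. Hence

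$$
f(x)-f(0)\ge\psi(x)-\kappa\theta|x|.
$$

For a tilt party, convexity and Lemma A.1 give $f(0)-f(x)\le(1+\varepsilon)w\,h_K(x)$. At any feasible point, summing and using (14) bounds the improvement over $F(0)$ by $\sum_v\Phi(a_v)$, where

$$
\Phi(a)=(1+\varepsilon)N(a)+\varepsilon\|a\|-\sum_i\psi(a_i).
$$

Always $\Phi(a)\le B\|a\|-\|a\|^2/2$. Vertices with $\|a_v\|>2B$ therefore contribute nothing positive. Heavy vertices contribute at most $B^2/2$ each, and at most $\varepsilon|V|/2$ in total by Lemma A.2. Every other vertex has $\|a_v\|_\infty\le\tau$. For these, (11), (13), and $\Gamma\ge1$ give

$$
\Phi(a_v)\le(\Gamma^{-1/2}+5\varepsilon)\|a_v\|+2\varepsilon-\frac\kappa2\|a_v\|^2\le\frac1{2\kappa\Gamma}+9\varepsilon .
$$

Consequently,

$$
C(T,0)\le|V|\Big(\frac1{2\kappa\Gamma}+10\varepsilon\Big). \tag{15}
$$

**YES instances.** For $\rho\in[r]$, define a world $F_\rho$ as follows. Coefficient parties have objective $\psi$. Party $(v,\omega)$ has objective $\frac12\|x\|^2-w\langle\sigma_j,x\rangle$, where $j=\omega_{i_\rho(v)}$. By Lemma A.1, all $r$ worlds admit the specified responses at every price. By (10) and (14), on the feasible set,

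$$
F_\rho=\sum_v\Big[\sum_i\psi(a_{vi})+\frac{\varepsilon'}2\|a_v\|^2-a_{v,i_\rho(v)}\Big].
$$

Evaluating at the indicator of $i_\rho$ gives $F_\rho^\star\le-|V|(1-3\varepsilon)/2$. The labels $i_\rho(v)$ are distinct and $\psi(x)\ge x^2/2$. Thus every feasible $z$ satisfies $\frac1r\sum_\rho F_\rho(z)\ge-|V|/(2r)$, and

$$
\max_\rho\mathrm{Reg}_{F_\rho}(z)\ge|V|\Big(\frac12-2\varepsilon\Big). \tag{16}
$$

**The reduction.** Run the supposed protocol on $(T,0)$. Answer its queries with the specified response rules, which are computable in polynomial time.

On a YES instance, all $r$ worlds remain consistent, so soundness forces $H\ge|V|(\frac12-2\varepsilon)$. On a NO instance, (9) and (15) force $H$ below that threshold. The protocol therefore decides an NP-hard problem.

For a nondeterministic protocol, a branch below the threshold exists on every NO instance and on no YES instance. This implies $\mathrm{NP}=\mathrm{coNP}$. □

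### A.5 Public local boxes

Take $d=1$ and any rational $\kappa'>1$. Choose the parameters above with $\kappa'$ in place of $\kappa$. Replace each coefficient by $a^+-a^-$, held by two parties with domain $[0,1]$, cap zero, and objective $x^2/2+\kappa'\tau x$.

In one of the last two rounds, each of these parties returns $0$ at price $-\kappa'\tau$. Every consistent objective then satisfies $f(x)-f(0)\ge x^2/2+\kappa'\tau x$. The pair's cost is at least

$$
\tilde\psi(a)=a^2/2+\kappa'\tau|a|,
$$

and the stated objectives attain this at $a=0$ and $a=1$. The function $\tilde\psi$ satisfies (13) with $\kappa'$, so the preceding proof excludes every factor below $\pi\kappa'/2$. All objectives in the construction have curvature 1, and $\kappa'$ is arbitrary. Thus no constant factor is achievable with boxes, for any fixed $\kappa$, unless $\mathrm P=\mathrm{NP}$.

## B THE WIDTH CONSTANT

Write $\mathsf w=\mathbb E\max_{y\in\operatorname{supp}Y}\langle y,G\rangle$.

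**Dimension one.** If the support spans an interval of length $l$, then $\mathsf w=l/\sqrt{2\pi}$. The standard deviation is at most $l/2$, with equality for two equally likely endpoints. Hence $\Gamma_1=\pi/2$.

**The simplex.** Let $Y$ be uniform on the unit vertices of a centered regular simplex. Its covariance is $I/d$, so the numerator in (2) is $\sqrt d$. The variables $\langle y,G\rangle$ have the joint law of $\sqrt{(d+1)/d}\,(G_j-\bar G)$, where $G_0,\dots,G_d$ are independent standard Gaussians with average $\bar G$. Hence $\mathsf w=\sqrt{(d+1)/d}\;\mathsf m_{d+1}$. This gives the lower bound, which is asymptotic to $d/(2\ln d)$ because $\mathsf m_k\sim\sqrt{2\ln k}$.

**Upper bounds.** Let $\varsigma_1\ge\dots\ge\varsigma_d$ be the principal standard deviations of $Y$, normalized so that $\sum_i\varsigma_i=\sqrt d$. Put $\varrho=\max_{y\in\operatorname{supp}Y}\|y\|$. Then $\varrho^2\ge\sum_i\varsigma_i^2\ge1$. The convex hull of the support contains $0$, so $\mathsf w\ge\varrho/\sqrt{2\pi}$. This proves $\Gamma_d\le2\pi d$.

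It remains to show that $\mathsf w\ge(1-o(1))\sqrt{2\ln d}$, uniformly in $Y$. By the preceding bound, we may assume $\varrho^2\le16\ln d$.

For $k=\lceil d/\ln^2d\rceil$, we have $\sum_{i\le k}\varsigma_i\le\varrho\sqrt k=o(\sqrt d)$. Let $Y'$ be the projection of $Y$ onto the remaining principal directions. Projection does not increase $\mathsf w$, by Jensen's inequality. Moreover,

$$
\mathbb E\|Y'\|^2\ge\frac1d\Big(\sum_{i>k}\varsigma_i\Big)^2=1-o(1),\qquad\|\operatorname{Cov}Y'\|_{\rm op}\le\frac{\varrho^2}{k}\le\frac{16\ln^3d}{d}.
$$

We select points greedily, as in the Dvoretzky–Rogers lemma. Let $k'=\lfloor d/\ln^6d\rfloor$, and let $\Pi'$ project onto a subspace of dimension at most $k'$. Then

$$
\mathbb E\big[\|Y'\|^2-\ln^2d\;\|\Pi'Y'\|^2\big]\ge1-o(1).
$$

Some support point $y$ therefore has $\|y\|^2\ge1-o(1)$ and $\|\Pi'y\|^2\le\varrho^2/\ln^2d=o(1)$.

Apply this $k'$ times, each time to the span of the points already selected. The resulting points have pairwise squared distances at least $2-o(1)$. Sudakov–Fernique comparison with independent Gaussians gives

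$$
\mathsf w\ge(1-o(1))\,\mathsf m_{k'}=(1-o(1))\sqrt{2\ln d}.\qquad\square
$$

## C COMPUTATION

Here $\mathrm{poly}$ denotes a polynomial in the input length, including the current candidate where relevant. We use the ellipsoid method and its rounding procedure from Grötschel et al. (1988).

**The local polytopes.** A response satisfies $\|\nabla f(y^q)+\pi^q\|\le\sqrt{2\kappa\delta}$. After normalizing $\ell_z(z)=0$, this bounds the coefficients of every $\ell_p$ by $2^{\mathrm{poly}}$. Inequalities (3)–(4) then bound those of every $s_q$.

For an interior point, take $f$ consistent with cap $\delta-\eta$, and replace it by

$$
(1-\vartheta)f+\vartheta(\kappa+1)\|\cdot\|^2/4 .
$$

Conditional error is convex in the objective. For a suitable $\vartheta=2^{-\mathrm{poly}}$, the new errors are thus at most $\delta-\eta/2$. The tangents in Proposition 5.1 now satisfy the constraint for $p\ne p'$ with slack at least $\vartheta(\kappa-1)\|p-p'\|^2/8$. Lowering each $s_q$ by $\eta/4$ gives slack $\eta/4$ in all remaining nontrivial constraints.

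The feasible coefficients consequently form a bounded convex set that has a separation oracle and contains a ball of radius $2^{-\mathrm{poly}}$. We can therefore optimize linear functions over its projection $\mathcal G_m(z)$. Rounding this body and optimizing over a fixed fine net of directions gives (5).

**The semidefinite program.** Program (6) is bounded. It is strictly feasible at uniform $\nu_m$ with $X-\mu\mu^\top$ block diagonal, and its value is at least $2^{-\mathrm{poly}}$. It can be solved to any fixed relative accuracy, and we report an upper approximation. This error and finite-precision Gaussian sampling are absorbed in $\xi$.

**Averaging.** Regularity allows a consistent world to be tilted by $\pm v$ for some $v\in\ker A$ with $\|v\|\ge2^{-\mathrm{poly}}$. The two optima are at least $2\|v\|/\kappa$ apart, so $R\ge\|v\|^2/(2\kappa^2)$. We can thus fix $\epsilon_0=2^{-\mathrm{poly}}\le\xi R$.

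The gradient bound above also bounds $R$ and the norm of every world's optimum by $2^{\mathrm{poly}}$. Hence $z^\star$ lies in a known box $\mathcal B$ of that size, in affine coordinates for $\{Ax=b\}$.

Following Nemirovski et al. (2010), run the ellipsoid method on $\mathcal B$. At a center $z_t\in\mathcal B$, retain the halfspace $\langle c_t,z_t-x\rangle\ge0$. At other centers, cut with a violated side of $\mathcal B$. If $\Pi c_t=0$, that iterate alone satisfies (8).

Suppose some $x\in\mathcal B$ had $\langle c_t,z_t-x\rangle>\epsilon_0$ for every $t$. A copy of $\mathcal B$ shrunk about $x$ by a factor $2^{-\mathrm{poly}}$ would then survive all cuts. This contradicts the volume decrease after polynomially many steps. Therefore

$$
\max_{x\in\mathcal B}\min_t\langle c_t,z_t-x\rangle\le\epsilon_0 .
$$

Linear programming duality provides computable convex weights with $\sum_t\alpha_t\langle c_t,z_t-x\rangle\le\epsilon_0$ throughout $\mathcal B$. Taking $x=z^\star$ gives (8). □
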